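# Block Verification on Trees Is Near-Optimal Among All Lossless Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding samples exactly from a large model while scoring many drafted tokens in each call. Block verification is optimal for a single drafted chain when nothing is remembered between iterations. We ask how fast lossless decoding can be when the only resource constraint is a budget of $B$ evaluated positions per call.

We extend block verification to trees and show that one fixed tree needs at most $O(\log\log B)$ times as many calls as any lossless decoder with the same budget. The factor is constant against decoders whose calls have depth at most $B^{1-\varepsilon}$, and $\log\log B$ is unavoidable in general. The comparison covers arbitrary adaptive decoders when the target's next-token distributions are independent and the drafter predicts their means. It covers every pair of models when drafts are sampled from the drafter.

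For nondegenerate i.i.d. next-token distributions, we determine the best speed of any lossless decoder up to an additive constant. It is $(\log B-\frac12\log\log B)/I+O(1)$ tokens per call, where $I$ is the mean KL divergence between target and drafter.

## 1 Introduction

Autoregressive sampling makes one serial call to a large model for every token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces this cost with a cheap drafter. The target model scores the drafted tokens in parallel, and a verification rule turns the scores into several correctly distributed tokens.

Sun et al. (2025) introduced *block verification* and proved it optimal within the standard outer loop. That loop drafts one chain, commits a prefix and one further token, and forgets the rest. They left open the extension to several drafts, and whether a variant with memory can be faster. Both are parts of a larger question:

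> If one call can evaluate $B$ positions, how few calls does lossless decoding need, and does speculative decoding achieve that number?

A general decoder could build its trees dynamically, postpone its decisions, or return to a branch that it abandoned long ago. We show that these freedoms gain little over a memoryless algorithm, *tree block verification*, which has the following properties.

- **Exact and simple.** It preserves the target distribution (Theorem 1), reads probabilities only at drafted nodes, and runs in linear time. Block verification is a special case.
- **Near-optimal with one fixed tree.** In the two settings of Section 4, it is within $O(\log\log B)$ of every lossless decoder. It is within a constant of those with depth at most $B^{1-\varepsilon}$ (Theorem 2). No decoder that knows only the drafter has a better worst-case order (Theorem 3).
- **Optimal up to an additive constant.** For nondegenerate i.i.d. next-token distributions and a suitable tree, no lossless decoder beats it by more than $O(1)$ tokens per call (Theorem 4).

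## 2 A Motivating Example

Take two tokens and a uniform drafter. Independently at each context, let the target distribution be $(\frac12+\eta,\frac12-\eta)$ or its reverse, with equal probability. The KL divergence per token is $I\approx2\eta^2$ for small $\eta$.

A deterministic tree with $B$ nodes yields $O(\log B)$ tokens per call, since a given string of length $l$ begins the output with probability $2^{-l}$. Token verification on a chain yields at most $1/\eta$ tokens. Block verification stops, in distribution, when the log-likelihood ratio first exceeds an independent exponential variable of mean one. It therefore yields about $1/I$ tokens on an arbitrarily long chain.

Now draft $K$ independent chains. The best of them can have a likelihood ratio of order $K$, and a typical target string of length $l$ has ratio about $e^{Il}$. This suggests that $(\log K)/I$ tokens are available.

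The difficulty is that the chains separate after $O(\log K)$ tokens, long before their ratios show which is best. A verifier that commits from the root downwards is soon left with one chain. Our verifier keeps a probability distribution over all branches and chooses only at the end.

## 3 Tree Block Verification

Let $\mathcal X$ be a finite vocabulary with at least two tokens, $p$ the target and $q$ the drafter. We call $p(\cdot\mid v)$ the *row* at the string $v$. The prompt is absorbed into the models, and sequences are padded indefinitely after they end. Along a sequence $y$, write

$$\rho(s,t)=\prod_{i=s+1}^{t}\frac{p(y_i\mid y^{i-1})}{q(y_i\mid y^{i-1})},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Within one iteration, strings are written relative to the current prefix, and $\rho(v)=p(v)/q(v)$. Logarithms are natural.

**Draft trees.** A *profile* is a sequence $w_0=1,w_1,\dots,w_\gamma$ of powers of two with $\sum_l w_l\le B$. The root is the current prefix, and level $l$ has $w_l$ nodes.

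- If $w_l\ge w_{l-1}$, each node of level $l-1$ gets $w_l/w_{l-1}$ children.
- Otherwise level $l-1$ is divided, in a fixed order, into groups of size $w_{l-1}/w_l$. One uniformly chosen member of each group gets one child.

Each child appends a fresh token drawn from $q$. One target call then evaluates the whole tree.

**Verification.** The verifier holds a list of *candidates*. Each is a string $c$ with a weight $m_c$. An *open* candidate is a draft node that may still grow. A *closed* candidate already includes its correction token.

> **Algorithm 1 (tree block verification with cap $\delta\in(0,1]$).**
>
> 1. Start with the root as an open candidate of weight 1.
> 2. For $l=1,\dots,\gamma$, do steps 3 and 4.
> 3. If $w_l>w_{l-1}$, split each open candidate into equally weighted copies, one per child. Each node $u$ of level $l$ now has its own group $G$ of $k=\max\{1,w_{l-1}/w_l\}$ open candidates. Its string is $c^*x^*$, where $c^*$ is uniform in $G$ and $x^*\sim q(\cdot\mid c^*)$.
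> 4. Process these nodes in a fixed order. For $c\in G$ and $x\in\mathcal X$, put
> $$P(c,x)=m_c\,p(x\mid c),\qquad Q(c,x)=q(x\mid c)/k,$$
> $$m'=\min\Big\{\delta,\frac{P(c^*,x^*)}{Q(c^*,x^*)}\Big\},\qquad \bar m=\sum_{c,x}\min\{P(c,x),\delta Q(c,x)\},\qquad g=\frac{1-m'}{1-\bar m}.$$
> Replace $G$ by the closed candidates $cx$, with weights $(P(c,x)-\delta Q(c,x))_+$. Multiply all weights by $g$, taking $g=1$ if $\bar m=1$. Then add $u$ as an open candidate of weight $m'$.
> 5. Draw a candidate according to the weights. If it is open, append a token drawn from its target row. Return the resulting string.

The outer loop appends the returned string to the prefix and repeats. If the common scale factor is stored separately, an iteration takes $O(B|\mathcal X|)$ arithmetic operations.

For one chain and $\delta=1$, the weight $m'$ follows the recursion of Sun et al. (2025), and the closed candidates carry their residual distributions. On a tree, weight lost by one branch can pass to other open branches. From now on we take $\delta=1/4$.

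**The comb.** Our fixed tree is a collection of independent chains, many short and a few long. Put $\gamma=\lfloor(B-1)/512\rfloor$ and $f(x)=x/(2+\log x)^2$. For $1\le l\le\gamma$, let $w_l$ be the least power of two that is at least $512f(\gamma/l)$.

On $[1,\infty)$ the function $f$ is increasing and is at least $\max\{1/4,\sqrt x/8\}$. Hence $w_1\ge\dots\ge w_\gamma$ and

$$w_l/32\ \ge\ \max\{4,\,2\sqrt{\gamma/l}\}.\tag{1}$$

The comb fits the budget, because $\sum_{l\ge1}w_l\le1024\int_0^\gamma f(\gamma/l)\,dl=512\gamma$.

## 4 Theoretical Guarantees

We first define the decoders that we compare with.

**Definition 1 (lossless decoder).** A *call* submits a forest with at most $B$ nodes and receives their target rows. Nodes carry strings, and a child extends its parent by one token. Each root is the empty string or a one-token extension of a string evaluated in an earlier call. The *depth* of a call is the largest number of nodes on a root-to-leaf path.

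A *decoder* is any randomized procedure that accesses $p$ only through calls. It has free access to $q$ and unlimited memory and computation. It is *lossless* if, for every $p$, it halts almost surely and outputs $n$ tokens distributed according to $p$.

The condition on roots expresses that a transformer must process a prefix before its extensions.

**Theorem 1.** *For every profile and cap, speculative decoding with Algorithm 1 is lossless.*

An instance-wise comparison needs some assumption, since a competitor could have $p$ built into its drafting rule. We treat two settings.

- **Sampled drafts.** The models $p$ and $q$ are arbitrary. Before each call, the competitor chooses roots and tree shapes in any way, possibly tuned to $p$. Given this choice and the past, each node's string is distributed as a continuation of its root under $q$. Different branches may be arbitrarily correlated.
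- **Calibrated drafter.** The target is random, with independent rows of arbitrary laws, and $q(\cdot\mid v)=\mathbb E\,p(\cdot\mid v)$. The competitor knows these laws and is unrestricted. It may use top-$k$ trees, dynamic trees, sampling without replacement or any other strategy.

In both settings one statistic of the output governs the number of calls. For $y\in\mathcal X^n$, define

$$\Lambda[a,b)=\sum_{a\le t<b}\rho(a,t),\qquad \mathcal C(y)=\min\sum_{[a,b)}\Big(1+\frac{\Lambda[a,b)}{B}\Big).$$

The minimum is over partitions of $\{0,\dots,n-1\}$ into intervals of length at most $h$.

**Theorem 2.** *Let $1\le h\le B$. In either setting, let $R$ be the number of calls of any lossless decoder with budget $B$ and depth at most $h$. Let $T$ be the number of calls of tree block verification on the comb, and let $Y\sim p$. Then, for an absolute constant $C$,*

$$\mathbb E\,T\ \le\ C\kappa\,\mathbb E\,\mathcal C(Y)\ \le\ 2C\kappa\,\mathbb E\,R,\qquad \kappa=\log\Big(2+\frac{\log B}{\log(2B/h)}\Big).$$

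Every decoder has depth at most $B$, so the factor is always $O(\log\log B)$. If $h\le B^{1-\varepsilon}$, then $\kappa\le\log(2+1/\varepsilon)$.

The theorem remains true when the comb is itself cut to depth $h$. For $h\le B^{1-\varepsilon}$, the optimal number of calls is therefore $\Theta_\varepsilon(\mathbb E\,\mathcal C(Y))$ on every instance.

Without a depth limit, no decoder that knows only $q$ can do better in order.

**Theorem 3.** *Let $q$ be uniform on two tokens, let $B$ be large, and let $n$ be a multiple of $B$. For every lossless decoder there is a calibrated instance on which it makes $\Omega((n/B)\log\log B)$ calls in expectation, while another lossless decoder makes at most $2n/B$.*

For homogeneous models we can be much more precise. In the *i.i.d. model*, the pairs of rows $(p_v,q_v)$ are i.i.d. over strings $v$, the row $q_v$ takes finitely many values, and $\mathbb E[p_v\mid q_v]=q_v$. Put

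$$I=\mathbb E\,\mathrm{KL}(p_v\,\|\,q_v).$$

Call the model *nondegenerate* if, for every value of $q_v$ and every token with $q_v(x)>0$, the conditional law of $p_v(x)$ given $q_v$ and $p_v(x)>0$ is not a point mass. This implies $I>0$. The example of Section 2 is nondegenerate.

**Theorem 4.** *In a nondegenerate i.i.d. model, let $R^*(n,B)$ be the infimum of the expected number of calls over all lossless decoders, and put*

$$V=\frac{\log B-\frac12\log\log B}{I}.$$

*There is a constant $C$, depending only on the law of the rows, such that for all large $B$ and all $n$,*

$$\frac{n}{V+C}\ \le\ R^*(n,B)\ \le\ \frac{n}{V-C}+3.$$

*Tree block verification attains the upper bound with a profile that depends only on $B$ and $I$.*

Some nondegeneracy is needed. If the rows are uniformly random point masses on two tokens, then $I=\log2$ and a complete binary tree gives $(\log B)/I-O(1)$ tokens per call.

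The proofs are in Appendix A. We describe the main ideas here.

**Intuition for the algorithm.** An open candidate at level $l$ has weight at most $\Gamma\rho(c)/w_l$, where $\Gamma$ is the product of the rescalings caused by other branches. Weight is closed only when it would exceed the cap. The main estimate bounds the mean of $\log(1+\Gamma)$ by a constant on the comb, however many nodes it has. An iteration therefore typically continues until its likelihood ratio is comparable to the width of the tree.

**Intuition for optimality.** Every newly evaluated node has a likelihood ratio of mean at most one. A competitor can thus afford a total ratio of about $B$ per call. Once the ratio along its output has grown to $z$, only about $B/z$ positions remain in that call. The comb has at least order $\sqrt z$ chains of that length, so one of our iterations raises $z$ to about $z^{3/2}$. After $O(\log\log B)$ iterations we have caught up.

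## 5 Related work

**Verification algorithms.** Our update generalizes that of Sun et al. (2025). Verification of several drafts, one position at a time, was developed by Sun et al. (2023), Miao et al. (2024), Khisti et al. (2025) and Hu et al. (2025).

Block-level methods for several drafts include traversal verification (Weng et al., 2025), UniVer (Weng et al., 2026), SpecTr-GBV (Lin et al., 2026) and greedy multi-path block verification (Thomas et al., 2026). The last work also characterizes the best single iteration on independent chains by a linear program. These works take the drafting scheme as given. Our competitor also chooses its drafts and keeps state between calls.

**Limits on speedup.** Yin et al. (2024) prove optimality within a class of token-level rejection algorithms. Pankratov and Alistarh (2025) study the same node budget with i.i.d. rows. For deterministic drafts they obtain the limit $(1+o(1))(\log B)/H$, where $H$ is the mean entropy. Section 2 shows that $I$ can be arbitrarily smaller than $H$.

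The closest precursor of Theorem 4 is Pan (2026). That work obtains a first-order divergence rate for sampled candidates with the help of an exact target sample, and notes that the construction is not a one-call decoder. Theorem 4 uses one call per iteration, identifies the second-order term, and has a converse for all adaptive decoders.

**Techniques.** The principle that $e^{\mathrm{KL}}$ proposals are needed for one target sample is familiar from channel simulation and importance sampling (Harsha et al., 2010; Chatterjee and Diaconis, 2018). Moving a probability vector by martingale steps follows the splitting method of Deville and Tillé (1998). Splitting and thinning weighted paths is standard in particle methods. The tilting argument behind the $\frac12\log\log B$ term is in the style of Bahadur and Rao (1960).

## 6 Discussion

Under the assumptions of Section 4, drafting a tree and verifying it without memory is close to the best that lossless decoding can do. In the i.i.d. model, doubling the budget asymptotically buys $(\log2)/I$ more tokens per call. The drafter's KL divergence is thus the quantity that sets the speed.

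We count target calls only, as block efficiency does. The constants are large, and we report no experiments or wall-clock gains. The lower bounds do not cover drafting rules that learn about unevaluated rows from evaluated ones, for example through the target's hidden features. Extending the comparison to such drafters remains open.

## A Formal Proofs

Write $O$ for the string returned by one iteration and $\sigma\in\{1,\dots,\gamma+1\}$ for its length. We reveal draft nodes in the order in which Algorithm 1 processes them. A *step* is the processing of one node. Given the earlier steps, $(c^*,x^*)$ has law $Q$, so $\mathbb E\,m'=\bar m$ and $\mathbb E\,g=1$.

We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $x$ with probability at most $1/x$. Under $p$, it applies to $t\mapsto1/\rho(s,t)$ from any stopping time $s$.

### A.1 Proof of Theorem 1

Let $p^c$ be the law of the infinite sequence that begins with $c$ and continues according to $p$. The *descendants* of a candidate are itself and the candidates derived from it by splitting or extension.

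**Lemma 1.** *The weights are nonnegative and sum to one after every step. For each candidate $c$, the measure $\sum m_{c'}p^{c'}$, summed over its current descendants $c'$, is a martingale.*

*Proof.* Splitting changes neither the total weight nor this measure. In a step, replacing $G$ leaves total weight $1-\bar m$. Scaling makes it $1-m'$, and the new node restores it to one.

A candidate outside $G$ is multiplied by $g$, which has mean one. For $c\in G$, the expected weight passed to $cx$ is

$$\min\{P(c,x),\delta Q(c,x)\}+(P(c,x)-\delta Q(c,x))_+=m_c\,p(x\mid c).$$

Finally, $\sum_xp(x\mid c)\,p^{cx}=p^c$. ∎

Applying the lemma to the root shows that $O$, followed by a continuation from $p$, has law $p$. By induction the same holds after any number of iterations. Each iteration adds at least one token, so the output has law $p$. All proper prefixes of $O$ are draft nodes, so the next call is allowed by Definition 1. ∎

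The same argument shows that, given the past at the start of any iteration, the remaining output is a continuation from $p$.

### A.2 Proof of Theorem 2

We state two lemmas and defer their proofs to A.5 and A.6. Call $l\in\{1,\dots,\gamma-1\}$ a *branching level* if $w_{l+1}>w_l$. Let $\Psi_l\le1$ be the sum of the squared open weights when level $l$ has been processed.

**Lemma 2.** *For any models and profile, one can attach a number $\Gamma_c>0$ to each candidate so that the following hold. Here $\Gamma$ is the number attached to the candidate drawn at the end.*

1. *When level $l$ has been processed, every open candidate has $m_c\le\Gamma_c\,\rho(c)/w_l$.*
2. *If $\sigma\le\gamma$, then $\rho(O)>w_\sigma/(4\Gamma)$.*
3. *After every step,*
$$\mathbb E\sum_cm_c\log(1+\Gamma_c)\le1.6+2\sum_{l\text{ branching}}\mathbb E\,\Psi_l.$$
*In particular, this bounds $\mathbb E\log(1+\Gamma)$.*

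**Lemma 3.** *Consider a lossless decoder of depth at most $h$ with output $Y$.*

1. *Almost surely it evaluates all of $Y^0,\dots,Y^{n-1}$.*
2. *There is a partition of $\{0,\dots,n-1\}$ into intervals, assigned to distinct calls, such that for each interval $[a,b)$ the strings $Y^a,\dots,Y^{b-1}$ form a path from a root of its call.*
3. *In either setting of Theorem 2, $\mathbb E\,\mathcal C(Y)\le2\,\mathbb E\,R$.*

Lemma 3 gives the second inequality of Theorem 2. We prove the first for every fixed pair $(p,q)$. Averaging over $p$ then covers the calibrated setting.

If $B\le512$, then $T=n$ and $\mathcal C\ge n/512$. So assume $B>512$, which gives $\gamma+1\ge B/512$ and $\gamma\ge B/1024$.

Run the decoder forever, with output $Y$. Let $s_k$ be the length of the prefix when iteration $k$ starts. The event $\{k\le T\}=\{s_k<n\}$ is determined before that iteration.

**Many iterations make lasting progress.** Call iteration $k$, of length $l=s_{k+1}-s_k$, *marked* if

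- either $l=\gamma+1$ or $\rho(s_k,s_{k+1})>w_l/32$, and
- $\rho(s_{k+1},t)\ge1/2$ for all $t\ge s_{k+1}$.

The comb has no branching levels. Lemma 2 gives $\Pr(\Gamma>8)\le1.6/\log9<3/4$, so the first condition has conditional probability at least $1/4$. Given the history through iteration $k$, the second has probability at least $1/2$ by Ville's inequality. Therefore

$$\mathbb E\,\#\{k\le T:k\text{ is marked}\}\ \ge\ \mathbb E\,T/8.\tag{2}$$

**The ratio seldom falls far.** The partition defining $\mathcal C$ may depend on all of $Y$. We therefore need a bound that is uniform over its starting points. Put

$$D_k=\sup\{-\log\rho(a,t):\ s_k\le a<s_{k+1},\ t\ge a\}\ \ge0.$$

We claim that, given the past before iteration $k$, for $d\ge0$,

$$\Pr(D_k>d)\le(2+\log B+d)\,e^{1-d}.\tag{3}$$

Each draft node has a ratio of mean at most one. With probability at least $1-e^{-d}$, all these ratios are at most $Be^d$. Suppose this holds and that $\rho(a,t)<e^{-d}$ for some pair $(a,t)$ as above.

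The string $Y^a$ is a draft node, so $j=\lfloor(\log\rho(s_k,a))_+\rfloor$ is at most $\log B+d$. Let $\tau_j\le a$ be the first time from $s_k$ onwards at which $\rho(s_k,\cdot)\ge e^j$. Since $\rho(s_k,t)<e^{j+1-d}$, we have $\rho(\tau_j,t)<e^{1-d}$. For each $j$, Ville's inequality bounds the probability of such a fall by $e^{1-d}$. A union bound proves (3).

Put $d_0=\log\log B+8$. Integrating (3) gives a conditional mean of at most $1/32$ for $(D_k-d_0)_+$. Hence

$$\mathbb E\sum_{k\le T}(D_k-d_0)_+\ \le\ \mathbb E\,T/32.\tag{4}$$

**An interval contains few marked iterations.** Take an interval $[a,b)$ of a partition attaining $\mathcal C(Y^n)$, and write $\Lambda=\Lambda[a,b)$. Among the iterations with $s_k\in[a,b)$, at most one has $s_{k+1}\ge b$. At most 512 others have length $\gamma+1$.

Let the remaining marked iterations end at $t_1<\dots<t_N<b$ and have lengths $l_1,\dots,l_N\le h$. Put $x_i=\rho(a,t_i)$. The marking conditions and (1) give

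$$x_{i+1}\ge x_i\max\{2,\sqrt{\gamma/l_{i+1}}\},\qquad \Lambda\ge\sum_{t_i\le t<t_{i+1}}\rho(a,t)\ge l_{i+1}x_i/2.$$

With $z_i=\gamma x_i/(2\Lambda)$ and $\beta=\max\{2,\sqrt{\gamma/h}\}$, it follows that

$$z_{i+1}\ge z_i\max\{\beta,\sqrt{z_i}\}.$$

Let $k(a)$ be the iteration with $s_{k(a)}\le a<s_{k(a)+1}$. Then $z_1\ge\gamma e^{-D_{k(a)}}/(2\Lambda)$. Also $z_N\le B$, because $x_N\le\Lambda$. While $z_i<\beta$, it grows by a factor of at least $\beta$. After that, $\log z_i$ grows by a factor of at least $3/2$. Writing $\theta=\log B/\log\beta\ge1$, we obtain

$$N\le3+\frac{D_{k(a)}+2\Lambda/\gamma}{\log\beta}+\log_{3/2}\theta.$$

If $N\ge1$, the interval contains $s_{k(a)+1}$. Distinct intervals with $N\ge1$ therefore have distinct indices $k(a)\le T$. So the number of marked iterations up to $T$ is at most

$$\sum_{[a,b)}\Big(516+\frac{d_0+2\Lambda[a,b)/\gamma}{\log\beta}+\log_{3/2}\theta\Big)+\frac1{\log2}\sum_{k\le T}(D_k-d_0)_+.$$

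Since $\log\log B=\log\theta+\log\log\beta$, we have $d_0/\log\beta=O(1+\log\theta)$. Since $\log(2B/h)\le13\log\beta$, we have $1+\log\theta=O(\kappa)$. The first sum is thus $O(\kappa)\,\mathcal C(Y^n)$. Taking expectations and using (2) and (4),

$$\mathbb E\,T/8\le O(\kappa)\,\mathbb E\,\mathcal C(Y^n)+\mathbb E\,T/16.$$

As $T\le n$, we can subtract the last term, and the theorem follows.

If the comb is cut after level $h-1<\gamma$, a full iteration has length $h$ and cannot have both endpoints in one interval. The rest of the argument is unchanged. ∎

### A.3 Proof of Theorem 3

**The instances.** Let $J=\lfloor\log_4B\rfloor-1$, so that $4^{J+1}\le B<4^{J+2}$. Divide the string lengths $0,\dots,n-1$ into *epochs* of $B$ consecutive values.

Every string at the start of an epoch is *hard of rank* 0. Each hard string of rank $j<J$ draws an independent *gap*, uniform on $\{1,\dots,4^{J-j}\}$. All its extensions by exactly that many tokens are hard of rank $j+1$. The gaps along a path sum to less than $B$, so all ranks occur within the epoch.

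Hard strings have independent, uniformly random point masses as rows. All other rows are uniform. For every fixed choice of gaps, this is a calibrated instance.

**A decoder that knows the gaps.** In each epoch it first drafts down to rank $J$. It takes both children of a hard string and one uniformly drawn child of any other string. This uses at most

$$1+\sum_{j<J}2^{j+1}4^{J-j}\le4^{J+1}\le B$$

nodes. It samples from the target row at hard strings and uses token verification elsewhere. A second call drafts one chain to the end of the epoch and uses token verification. After any rejection it switches to autoregressive sampling.

This decoder is lossless for every target. On its own instance nothing is rejected, so it makes at most $2n/B$ calls.

**An arbitrary decoder.** Now let the gaps be random. To generate the instance, give every string an independent bit and an independent gap for each rank. The evaluated set is closed under prefixes, so the decoder's view depends only on the variables at evaluated strings.

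Call a string *feasible* if it has positive target probability. For epoch $r$, let $\phi_r$ be the largest rank of an evaluated feasible hard string in that epoch, or $-1$ if there is none.

Suppose $\phi_r=j$ before a call, and let $\phi_r'$ be its value afterwards. Condition on the past and on the forest, and fix $i\ge1$. If $\phi_r'\ge j+1+i$, some node of the call is a feasible hard string of rank exactly $j+1+i$ in this epoch.

Fix a node $u$. Expose variables along its prefixes until reaching its prefix $v$ of rank $j+1$ in this epoch, if there is one. If $v$ is feasible, it has not been evaluated before. The variables at $v$ and its extensions are then fresh.

The next $i$ gaps sum to $|u|-|v|$ with probability at most $4^{-(J-j-1)}$. Independently, the $i$ hard rows on the way agree with $u$ with probability $2^{-i}$. A union bound over the $B$ nodes gives

$$\Pr(\phi_r'\ge j+1+i)\le2^{2j+6-i}.$$

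Summing over $i$ gives $\mathbb E\,\phi_r'\le3j+8$, that is, $\mathbb E(\phi_r'+4)\le3(j+4)$. By Jensen's inequality, $\log(\phi_r+4)$ rises by at most $\log3$ in expectation.

A call has depth at most $B$. It can therefore change $\phi_r$ only for the last epoch containing an evaluated feasible string and for the next epoch. So the potential

$$\sum_r\log\frac{\phi_r+4}{3}$$

rises by at most $2\log3$ per call in expectation. It starts at zero, and by Lemma 3(1) it ends at $(n/B)\log((J+4)/3)$. Thus

$$\mathbb E\,R\ge\frac nB\cdot\frac{\log((J+4)/3)}{2\log3}.$$

Some fixed choice of gaps gives at least this expectation. ∎

### A.4 Proof of Theorem 4

Let $S_t=\log\rho(0,t)$ along $Y\sim p$. Averaged over the rows, its increments $\xi_t$ are i.i.d. with mean $I$. They are at most $\xi_{\max}=\log(1/q_{\min})$, where $q_{\min}$ is the least positive drafter probability. Also $\mathbb E\,e^{-\xi_t}\le1$, so their variance $\nu$ is finite. Constants below depend only on the law of the rows.

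**Lower bound on calls.** Condition on all drafter rows, which puts us in the calibrated setting. We may assume that no string is evaluated in two different calls.

Given the past and the next forest, consider a node at distance $l\ge1$ from its root, reached by tokens of positive drafter probability. Its log-ratio $S$ from the root is a sum of $l$ independent terms. Tilt each term by its exponential, which has mean one. The tilted terms are independent, and their laws belong to a finite family of nondegenerate laws on $\mathbb R$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $A_\lambda(Z)=\sup_x\Pr(x\le Z\le x+\lambda)$. For independent $Z_i$, any $\lambda>0$ and an absolute constant $C_0$,

$$A_\lambda\Big(\sum_iZ_i\Big)\le C_0\Big(\sum_i\big(1-A_\lambda(Z_i)\big)\Big)^{-1/2}.$$

Choose $\lambda$ so that $A_\lambda<1$ throughout our finite family. The tilted law of $S$ then gives each unit interval probability $O(l^{-1/2})$. Moreover, $S\ge a$ requires $l\ge a/\xi_{\max}$. Writing $\widetilde{\mathbb E}$ for the tilted expectation, we get, for $a>0$,

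$$\Pr(S\ge a)=\widetilde{\mathbb E}\big[e^{-S};\,S\ge a\big]=O(e^{-a}/\sqrt a).$$

Let $X_k\ge0$ be the largest log-ratio of a node in call $k$. Take a union bound over the $B$ nodes and integrate from $a=IV$ upwards. Since $Be^{-IV}=\sqrt{\log B}$, the conditional mean of $X_k$ is at most $IV+O(1)$.

By Lemma 3(2), $S_n\le\sum_{k\le R}(X_k+\xi_{\max})$. Taking expectations gives $nI\le(IV+O(1))\,\mathbb E\,R$.

**Upper bound on calls.** Put $L=\lfloor(\log B)/I\rfloor$, $\gamma=2L$ and $z_l=(l-L)/\sqrt L$. For $1\le l\le\gamma$, let $w_l$ be the largest power of two that is at most

$$\frac{B}{8\sqrt L\,(1+z_l^2)}.$$

Since $\sum_l(1+z_l^2)^{-1}\le1+\pi\sqrt L$, the profile fits the budget for large $B$. Also $w_l\ge B/(32L^{3/2})$. Consider one iteration, and define $S_t$ along $O$ followed by a continuation from $p$.

*Wald's identities apply.* Given the models, Lemma 1 shows that $\Pr(\sigma>t,\ O^{t+1}=vx)$ is $p(x\mid v)$ times the expected open weight on $v$ after level $t$. That expected weight depends only on rows at strings shorter than $v$. Hence, given $\sigma>t$ and $\xi_1,\dots,\xi_t$, the increment $\xi_{t+1}$ has its unconditional law. It follows that

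$$\mathbb E\,S_\sigma=I\,\mathbb E\,\sigma,\qquad\mathbb E(S_\sigma-I\sigma)^2=\nu\,\mathbb E\,\sigma=O(L).\tag{5}$$

Likewise, the probability of returning a given string depends only on rows at shorter strings. Given the strings returned so far, the rows used by the next iteration therefore have their original law. So the lengths of successive iterations are i.i.d.

*Branching costs only a constant.* All branching levels lie below $L$. For each $j\ge0$, at most two of them have $1+z_l^2\in[2^j,2^{j+1})$, because $w_l$ is monotone and takes at most two values on that range. There are thus $O(\log L)$ branching levels, and the bound in Lemma 2(3) is $O(\log L)$.

We now improve this bound. Fix a branching level with $|z_l|\ge1$. Call a string $c$ of length $l$ *high* if $\log\rho(c)>Il+I|z_l|\sqrt L/2$. By Lemma 1 and Chebyshev's inequality, the expected open weight on high strings is $O(z_l^{-2})$.

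By Lemma 2(1), every other open candidate has $m_c\le\epsilon\,\Gamma_c$, where $\epsilon=32L^{3/2}e^{-I\sqrt L/2}$. Candidates with $\Gamma_c>\epsilon^{-1/2}$ have expected total weight $O(\log L/\sqrt L)$, by the preliminary bound and Markov's inequality. Hence

$$\mathbb E\,\Psi_l\le O(z_l^{-2})+\sqrt\epsilon+O(\log L/\sqrt L).$$

These bounds sum to $O(1)$ over the branching levels, and at most two such levels have $|z_l|<1$. Lemma 2(3) now gives

$$\mathbb E\log(1+\Gamma)=O(1).\tag{6}$$

*The iteration ends where the tree is wide.* The largest log-ratio of a draft node exceeds $\log B+a$ with probability at most $e^{-a}$. Since $O^{\sigma-1}$ is a draft node, $\mathbb E(S_\sigma-IL)_+=O(1)$.

If $\sigma<L$, Lemma 2(2) gives $IL-S_\sigma\le O(\log L)+\log(1+\Gamma)$. Together with (5) and (6), these facts yield

$$I\,\mathbb E|\sigma-L|\le\mathbb E|S_\sigma-I\sigma|+O(\log L)=O(\sqrt L).$$

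Thus $\mathbb E|z_\sigma|=O(1)$.

*Conclusion.* We have

$$S_\sigma\ge\log B-\tfrac12\log L-\log64-|z_\sigma|-\log(1+\Gamma)-(\log B-S_{\gamma+1})_+.$$

For $\sigma\le\gamma$ this follows from Lemma 2(2) and $\log(1+z^2)\le|z|$. For $\sigma=\gamma+1$ it is immediate.

The variable $S_{\gamma+1}$ has mean at least $\log B+LI$ and variance $(2L+1)\nu$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$, the last term has mean $O(1)$. Taking expectations and using (5) gives $\mathbb E\,\sigma\ge V-O(1)$.

Finally, Wald's identity for the i.i.d. iteration lengths gives $\mathbb E\,T\le(n+\gamma)/\mathbb E\,\sigma$. For large $B$ this is at most $n/(V-C)+3$. ∎

### A.5 Proof of Lemma 2

Give the root $\Gamma_c=1$. A new candidate inherits the number of the candidate it comes from. Whenever the weight of an open candidate is multiplied by $g$, multiply its number by $g$ too. The numbers of closed candidates never change. Since $g\ge3/4$, all numbers are positive.

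**Parts 1 and 2.** We use induction on the level. Rescaling preserves $m_c/\Gamma_c$ for open candidates. If part 1 holds at level $l-1$, each member of a group at level $l$ therefore has $km_c\le\Gamma_c\rho(c)/w_l$. Whenever $P(c,x)>0$, this gives

$$\frac{P(c,x)}{Q(c,x)}\le\frac{\Gamma_c\,\rho(cx)}{w_l}.$$

Part 1 follows at level $l$. A closed candidate has positive weight only if the left side exceeds $1/4$, which proves part 2.

**Part 3.** We first bound the total variance of the steps. Put

$$\varphi(m)=\begin{cases}m^2,&m\le\delta,\\2\delta m-\delta^2,&m\ge\delta,\end{cases}\qquad \Phi=\sum_{c\text{ open}}\varphi(m_c)+2\delta\sum_{c\text{ closed}}m_c.$$

The function $\varphi$ is convex and $2\delta$-Lipschitz, and $0\le\varphi(m)\le\min\{m^2,2\delta m\}$. Hence $0\le\Phi\le2\delta$.

Consider one step, with expectations conditional on the earlier steps. By Jensen's inequality, the contribution to $\Phi$ of candidates outside $G$ does not decrease in expectation. For $c\in G$, put $\bar m_c=\sum_x\min\{P(c,x),\delta Q(c,x)\}$. Then

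$$\varphi(m_c)\le\bar m_c^2+2\delta(m_c-\bar m_c),\qquad\sum_{c\in G}\bar m_c^2\le\bar m^2.$$

The new closed candidates have expected weight $\sum_{c\in G}(m_c-\bar m_c)$, and $\varphi(m')=m'^2$. Therefore

$$\mathbb E\,\Delta\Phi\ \ge\ \mathbb E\,m'^2-\bar m^2\ =\ \operatorname{Var}m'\ \ge\ (1-\delta)^2\operatorname{Var}g.$$

The split after a branching level $l$ lowers $\Phi$ by at most $\Psi_l$. Sum over all steps, starting just after the root has been split. With $\delta=1/4$ this gives

$$\mathbb E\sum_{\text{steps}}\operatorname{Var}g\ \le\ \frac{16}{9}\Big(\frac12+\sum_{l\text{ branching}}\mathbb E\,\Psi_l\Big).\tag{7}$$

Now let $F=\sum_cm_c\log(1+\Gamma_c)$. It starts at $\log2$ and is unchanged by splits. In a step, the expected contribution of each existing closed candidate is unchanged. So is the expected total contribution of the descendants of each member of $G$.

For any other open candidate, concavity gives

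$$\log(1+g\Gamma_c)\le\log(1+\Gamma_c)+(g-1)\frac{\Gamma_c}{1+\Gamma_c}.$$

Multiplying by $g$ and taking expectations yields

$$\mathbb E[g\log(1+g\Gamma_c)]\le\log(1+\Gamma_c)+\operatorname{Var}g.$$

The open weights sum to at most one, so $\mathbb E\,\Delta F\le\operatorname{Var}g$. Part 3 follows from (7), since $\log2+8/9<1.6$. ∎

### A.6 Proof of Lemma 3

**Part 1.** Suppose that with positive probability the decoder outputs $y$ without evaluating $y^t$, for some $t<n$. Change only the row at $y^t$, so that $y_{t+1}$ has probability zero. The same executions still occur, but they now output an impossible string. This contradicts losslessness.

**Part 2.** The string $Y^{n-1}$ lies in a tree of some call, whose root is a prefix $Y^a$. Assign $[a,n)$ to that call. If $a>0$, then $Y^{a-1}$ was evaluated in a strictly earlier call. Repeat the argument with that string.

**Part 3.** In the calibrated setting, first delete from each call the nodes evaluated in earlier calls. What remains is a valid forest of no greater depth.

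Let $\Lambda_k$ be the sum, over the nodes of call $k$, of the likelihood ratio from the node's root to the node. Each term has conditional mean at most one given the past. For sampled drafts, this holds because the node's string has law $q$. For a calibrated drafter, the term is a product of independent factors from unevaluated rows, each of mean at most one.

Whether call $k$ takes place is determined by the past. Hence $\mathbb E\sum_{k\le R}\Lambda_k\le B\,\mathbb E\,R$.

The partition of part 2 has at most $R$ intervals, each of length at most $h$. An interval assigned to call $k$ has $\Lambda[a,b)\le\Lambda_k$. Thus

$$\mathcal C(Y)\le R+\frac1B\sum_{k\le R}\Lambda_k,$$

and taking expectations gives $\mathbb E\,\mathcal C(Y)\le2\,\mathbb E\,R$. ∎
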